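# A SHORT PROOF OF THE CORNAZ–MAHJOUB CHARACTERIZATION OF MINIMAL DEPENDENT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge set $F$ of a finite simple graph is dependent if its endnodes induce a nonbipartite subgraph. Cornaz and Mahjoub described the minimal dependent sets in terms of obstructions, diagonals, and nonoverlapping wings. We give a short proof of their theorem, with overlapping wings understood to be node-disjoint, as in their proof. We work with the odd cycles that have the fewest edges outside $F$. Comparison with a spanning tree shows that each of them gives an obstruction, and one exchange between two of them yields both the diagonals and the wings. We also show directly, without the characterization, that a minimum dependent set can be found in polynomial time for nonnegative rational weights.

**Key words.** induced bipartite subgraph, minimal dependent set, odd cycle, spanning tree, separation algorithm

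**AMS subject classifications.** 05C75, 05C85, 90C27

## 1. Introduction

Let $G=(V,E)$ be a graph. A set $F\subseteq E$ is *dependent* if the subgraph induced by its endnodes contains an odd cycle, and *independent* otherwise. Thus the independent sets are those that fit inside an induced bipartite subgraph. The inclusionwise minimal dependent sets supply the constraints of an integer program for the maximum induced bipartite subgraph problem with nonnegative edge weights.

Cornaz and Mahjoub [6] characterized these sets, and deduced a polynomial-time algorithm for finding a dependent set of minimum nonnegative weight. In this paper we give simpler proofs of both results, which appear below under their original numbers, Theorems 3.2 and 4.1. No result of [6] is assumed.

The proof in [6] fixes an odd cycle with the most edges *in* $F$. It then goes through six claims, examining separately the kinds of paths that can be attached to this cycle. We consider instead all odd cycles with the fewest edges *outside* $F$. A spanning tree shows that each of them is an obstruction cycle. Any further edge leads from one such cycle to another. Since both are obstruction cycles, they differ by an alternating cycle of length four, and this is exactly what diagonals and wings look like. No case analysis of attached paths is needed.

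The version of the optimization problem with node weights was studied by Barahona and Mahjoub [1] and by Fouilhoux and Mahjoub [8]. Minimal dependent sets were studied for bicliques by Cornaz and Fonlupt [4], for co-bicliques by Cornaz [2], and for directed cycles by Cornaz, Kerivin, and Mahjoub [5]. Cornaz [3] surveys such structures. We have not been able to consult the full texts of [2, 3, 4, 5]. The only earlier proof of Theorem 3.2 that we know is the one in [6].

From [6] we take the definitions, the elementary Lemma 2.1, and the idea of rerouting an extremal odd cycle, in particular through two overlapping wings. Charging a node its cheapest incident edge in a signed digraph also comes from there. Extending a forest to a spanning tree and exchanging along a cycle are standard techniques.

Section 2 fixes the terminology. Section 3 proves the characterization, and section 4 treats the minimization problem. Section 5 records the consequence for linear programming.

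## 2. Definitions, notation, and preliminary results

**2.1. Definitions and notation.** Graphs are finite and simple. We write $V(F)$ for the set of endnodes of the edges of $F$, and $G[W]$ for the subgraph induced by $W$. Cycles and trees are identified with their edge sets, and $\triangle$ denotes symmetric difference.

Given $F\subseteq E$, a *leaf* of an edge $f\in F$ is an end of $f$ that lies on no other edge of $F$. The edge $f$ is *isolated* if both of its ends are leaves. If $x$ is an end of an isolated edge, we write $x^*$ for the other end.

**2.2. Signed digraphs.** In a signed digraph each arc is either *signed* or *unsigned*. We allow parallel arcs. A closed directed walk is *odd* if it traverses signed arcs an odd number of times.

For nonnegative arc weights, a minimum odd closed walk is found by the usual doubling construction (see [10]). Replace each node $u$ by $(u,0)$ and $(u,1)$. Let signed arcs change the second coordinate, and let unsigned arcs preserve it. Then compute a shortest path from $(u,0)$ to $(u,1)$ for every $u$, by Dijkstra's algorithm [7].

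**2.3. Independent sets.** Subsets of independent sets are independent. So a dependent set $F$ is minimal exactly when $F-f$ is independent for every $f\in F$.

**Lemma 2.1.** *If $F$ is a minimal dependent set, then every odd cycle of $G[V(F)]$ passes through a leaf of every edge of $F$.*

*Proof.* The set $V(F-f)$ is $V(F)$ without the leaves of $f$, and it induces a bipartite graph. ∎

## 3. Minimal dependent sets

We begin with the definitions of [6]. Let $F\subseteq E$, and let $Q$ be an odd cycle of $G[V(F)]$ with nodes $v_1,\dots,v_k$ and edges $e_i=v_iv_{i+1}$, indices modulo $k$.

**Definition 3.1.** *The set $F$ induces an obstruction with respect to $Q$ if*

1. *each edge of $F\setminus Q$ is isolated and has exactly one end on $Q$, and*
2. *each edge of $F\cap Q$ meets at most one other edge of $F$.*

Write $U_Q$ for the graph $(V(F),F\cup Q)$. For an obstruction, $U_Q$ consists of $Q$ and pendant edges attached at distinct nodes. Call an edge of $G[V(F)]$ *extra* (for $Q$) if it is not in $U_Q$. With $w$ denoting a node off $Q$, an extra edge is

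- a *diagonal* if it is $v_iv_{i+3}$, where $e_i,e_{i+2}\in F$ and $e_{i-1},e_{i+1},e_{i+3}\notin F$;
- a *wing* if, for one of the two orientations of $Q$, it is $wv_i$, where $e_i,wv_{i+2}\in F$ and $e_{i-1},e_{i+1},e_{i+2}\notin F$.

The two orientations give the forward and backward wings of [6]. Wings $wv_i$ and $w'v_j$ with $w\ne w'$ *overlap* if $v_iv_j\in F$. The condition $w\neq w'$ is implicit in [6]; see Remark 3.3.

Diagonals and wings have a common description. A *square* of an extra edge $xy$ is a 4-cycle $x,x^*,y^*,y$ in which $xx^*$ and $yy^*$ are isolated edges of $F$ and $x^*y^*\in Q$. For an obstruction, condition (1) has two consequences. An edge $e_i\in F$ is isolated exactly when $e_{i-1},e_{i+1}\notin F$, and an edge of $F$ lies in $Q$ exactly when both its ends are on $Q$. The definitions above therefore say:

$(*)$ *An extra edge is a diagonal or a wing if and only if it has a square and at least one end on $Q$.*

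The square is $v_i,v_{i+1},v_{i+2},v_{i+3}$ for a diagonal and $v_i,v_{i+1},v_{i+2},w$ for a wing.

**Theorem 3.2** (Cornaz and Mahjoub). *Let $G=(V,E)$ be a finite simple graph. A set $F\subseteq E$ is a minimal dependent set if and only if it induces an obstruction with respect to some odd cycle $Q$ for which*

(i) *every extra edge is a diagonal or a wing, and*

(ii) *no two wings overlap.*

*Proof.*

*Necessity.* Let $F$ be a minimal dependent set and put $H=G[V(F)]$. Call an odd cycle $Q$ of $H$ *tight* if $|Q\setminus F|$ is minimum among all odd cycles of $H$.

**Claim 1.** *$F$ induces an obstruction with respect to every tight cycle $Q$.*

*Proof.* By Lemma 2.1, every edge of $F$ has a leaf on $Q$. Hence $U_Q$ and $H$ are connected, and $F$ contains no cycle. Extend $F$ to a spanning tree $T$ of $H$. As $H$ is not bipartite, some edge $g$ of $H$ closes an odd cycle $Q_0$ with $T$. Since $Q$ is tight,
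$$|F\cup Q|\le |F\cup Q_0|\le |T+g|=|V(F)|.$$
So the connected graph $U_Q$ has no more edges than nodes, and $Q$ is its only cycle.

Let $vw\in F\setminus Q$, where $v$ is a leaf on $Q$. Since $U_Q$ has no second cycle, $w$ is off $Q$ and has no other neighbor on $Q$ in $U_Q$. Every edge of $F$ meets $Q$, so $w$ is also a leaf. This proves (1). An edge of $F\cap Q$ has a leaf, and by (1) it can meet $F$ at its other end only in the next edge of $Q$. This proves (2). ∎

**Claim 2.** *If $Q$ is tight, then every extra edge $e$ has a square $C$, and $Q\triangle C$ is a tight cycle.*

*Proof.* By Claim 1, $U_Q$ is $Q$ with pendant edges at distinct nodes. The ends of $e$ are not adjacent in $U_Q$, so they are joined in $U_Q$ by two paths, one going each way around $Q$. These paths have opposite parities. Together with $e$ they form an even cycle $C$ and the odd cycle $Q'=Q\triangle C$.

Let $t$ be the number of edges of $C-e$ outside $F$. All of them lie in $Q$. The path $C-e$ has at least three edges, and every edge of $F$ has a leaf, so $t\ge1$. On the other hand,
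$$|Q\setminus F|\le |Q'\setminus F|=|Q\setminus F|+1-t.$$
Thus $t=1$ and $Q'$ is tight.

Each edge of $C$ is missing from one of the tight cycles $Q$ and $Q'$. By Claim 1, applied to both, every edge of $F\cap C$ is isolated. So $C$ has exactly two edges outside $F$, no two consecutive edges in $F$, and length at least four. It is therefore a 4-cycle whose edges are alternately in and out of $F$. The edge opposite $e$ lies in $Q$, so $C$ is a square of $e$. ∎

Now let $Q$ be a longest tight cycle. If an extra edge had no end on $Q$, its square $C$ would share just one edge with $Q$, and $Q\triangle C$ would be a longer tight cycle. Hence

$(**)$ *every extra edge for a longest tight cycle has an end on that cycle.*

Together with Claim 2 and $(*)$, this gives (i).

Suppose that two wings overlap. They can be written $wx$ and $w'x^*$, where $w\neq w'$ are off $Q$. Apply Claim 2 to $wx$. The path $x,x^*,w^*$ of $Q$ is replaced by $x,w,w^*$, and we obtain another longest tight cycle. This cycle contains neither $w'$ nor $x^*$, so the edge $w'x^*$ contradicts $(**)$. This gives (ii).

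*Sufficiency.* Let $F$ induce an obstruction with respect to $Q$, and assume (i). Then $F$ is dependent. Fix $f\in F$. By Definition 3.1, $f$ has a leaf $z$ on $Q$. The graph $U_Q-z$ is a forest containing all nodes of $V(F-f)$. Color it properly with two colors.

Let $xy$ be an edge of $G[V(F-f)]$. If it belongs to $U_Q$, its ends have different colors. Otherwise it has a square, by $(*)$. The isolated edges $xx^*$ and $yy^*$ differ from $f$, because $x,y\in V(F-f)$, and so they avoid $z$. Hence $x,x^*,y^*,y$ is a path of length three in $U_Q-z$, and again $x$ and $y$ have different colors. Thus $F-f$ is independent. ∎

**Remark 3.3.** The definition of overlap in [6] does not mention $w\ne w'$, but Claim 6 there uses it. It cannot be dropped. A perfect matching $F$ of $K_4$ is a minimal dependent set, and every triangle of $K_4$ has two wings $wx$ and $wx^*$.

This is the only case affected. If $wx$ and $wx^*$ are both wings, their squares put $x^*w^*$ and $xw^*$ in $Q$. Then $Q$ is the triangle $x,x^*,w^*$, the set $F$ is $\{xx^*,ww^*\}$, and $G[V(F)]=K_4$.

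## 4. Finding a minimum dependent set

Let $c\in\mathbb Q_+^E$. We may assume that every node $u$ lies on an edge, and we let $e_u$ be a cheapest edge at $u$. Define a signed digraph $D$ on the node set $V$, with arcs labeled by edges of $G$, as follows.

- Each path $u,v$ of $G$ gives a signed arc from $u$ to $v$, labeled $e_u$.
- Each path $u,v,w$ of $G$ gives an unsigned arc from $u$ to $w$, labeled $uv$.

Paths are taken in both directions. The weight of an arc is the weight of its label.

First, *the labels of an odd closed walk of $D$ form a dependent set, whose weight is at most that of the walk.* Indeed, replace each arc by its defining path. This gives a closed walk of odd length in $G$, and each of its nodes is an end of one of the labels. Such a walk contains an odd cycle. The bound on the weight holds because $c\ge0$.

Conversely, *for every dependent set $F$ there is an odd closed walk of $D$ of weight at most $c(F)$.* Let $Q$ be a shortest odd cycle of $G[V(F)]$, so that $Q$ has no chord. Let $M$ be a maximal matching in $F\cap Q$, and let $S$ be the set of nodes of $Q$ missed by $M$. For each $u\in S$ choose an edge $f_u\in F\setminus M$ at $u$. These edges are distinct, since an edge of $F$ joining two nodes of $S$ would lie in $Q$ and could be added to $M$.

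Orient $Q$. For each $u\in S$ take the signed arc from $u$ to its successor. For each edge $uv\in M$, with $v$ the successor of $u$, take the unsigned arc labeled $uv$ from $u$ to the successor of $v$. These arcs form a closed walk. It is odd because $|S|=|Q|-2|M|$, and its weight is
$$c(M)+\sum_{u\in S}c(e_u)\le c(M)+\sum_{u\in S}c(f_u)\le c(F).$$

It follows that the labels of a minimum odd closed walk of $D$ form a minimum dependent set. As $D$ has $|V|$ nodes and $O(|V||E|)$ arcs, section 2.2 gives the following result.

**Theorem 4.1** (Cornaz and Mahjoub). *Given a finite simple graph with nonnegative rational edge weights, one can in polynomial time find a dependent set of minimum weight, or determine that there is no dependent set.*

## 5. Polyhedral consequences and concluding remarks

Let $\mathcal P(G)$ be the set of all $x\in[0,1]^E$ that satisfy
$$x(F)\le |F|-1\qquad\text{for every minimal dependent set }F.$$
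A rational point $x\in[0,1]^E$ violates one of these inequalities exactly when some dependent set has weight less than $1$ for $c=\mathbf 1-x$. Theorem 4.1 finds such a set, and deleting edges from it until it is minimal gives a violated inequality.

For rational polytopes defined by inequalities of polynomial encoding length, polynomial-time separation implies polynomial-time linear optimization [9, 10]. We thus recover the following consequence from [6].

**Corollary 5.1.** *A rational linear function can be maximized over $\mathcal P(G)$ in polynomial time.*

The arguments of sections 3 and 4 are independent of each other because they use different odd cycles. A cycle with the fewest edges outside $F$ reveals the structure of $F$, whereas a chordless cycle is enough to bound its weight.
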